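# ON THE PROBABILITY OF LARGE DEVIATIONS OVER CONVEX SETS IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. General Summary

Sethuraman [18] found the exponent governing large deviations of the sample measure over all convex sets in $R^k$. It does not involve $k$. We determine how far this result extends when $k$ grows with the sample size $n$, and what replaces it.

Suppose the coordinates are independent, with a common density that is continuous and positive on an interval, zero elsewhere, and has bounded variation and four moments. When $\sqrt k\,n^{-2/k}$ has a finite limit, we obtain the exact exponent, the limit of the deviation itself, and the limit of the least deviation attainable by any $n$ points. For log-concave distributions we find the worst exponent when $k\,n^{-2/k}$ has a finite limit. It is attained by ellipsoids.

## 2. Introduction and Summary

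Let $\mu$ be a distribution with a density on $R^k$, and let $\mu_n$ be the sample measure of $n$ independent observations from $\mu$. Put
$$D(\nu)=\sup_C|\nu(C)-\mu(C)|,\qquad D_n=D(\mu_n),\qquad D_n^*=\inf_{x_1,\dots,x_n}D\Big(\frac1n\sum_j\delta_{x_j}\Big),$$
where $C$ runs over the closed convex sets. For $0\le q\le1$ let
$$K(x,q)=\sup_{t\ge0}\{tx-\log(1-q+qe^t)\}.$$
This is $0$ for $x\le q$, the binary relative entropy for $q<x\le1$, and $\infty$ for $x>1$. For fixed $k$ and $0<\epsilon<1$, Theorem 5 of [18] gives
$$\frac1n\log P\{D_n\ge\epsilon\}\longrightarrow\log\rho^*(\epsilon)=-\min_{0\le p\le1}K(p+\epsilon,p).\tag{1}$$

From now on $k\to\infty$ and $n=n(k)$. Our first two theorems use the following condition.

**(A)** The coordinates are independent with a common density $f$, not depending on $k$. This density is continuous and positive on an open interval $\Omega$, vanishes elsewhere, and has bounded variation and a finite fourth moment.

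The interval may be unbounded, and every log-concave $f$ qualifies. Let $\xi$ have density $f$, and let $h=-E\log f(\xi)$, which is finite. Define
$$\alpha=\sup_\phi\ \exp E\log\phi''(\xi),\qquad \Lambda=\frac{e^{2h}\alpha}{4\pi e}.\tag{2}$$
The supremum is over convex $\phi$ on $\Omega$ with $\operatorname{Var}\phi(\xi)\le1$, and $\phi''$ is the almost everywhere derivative. We shall see that $0<\Lambda<\infty$, and that $\Lambda=1/\sqrt2$ for the normal density. The relevant scale is
$$\Lambda\sqrt k\;n^{-2/k}\longrightarrow a\in[0,\infty].\tag{3}$$
Let $\Phi$ be the standard normal distribution function, and put $\Psi_a(p)=\Phi(\Phi^{-1}(p)+a)$.

**Theorem 1.** *Assume (A) and (3). If $a<\infty$, then $D_n\to2\Phi(a/2)-1$ in probability, and for $0<\epsilon<1$,*
$$\frac1n\log P\{D_n\ge\epsilon\}\longrightarrow-\min_{0\le p\le1}K\big(p+\epsilon,\Psi_a(p)\big).\tag{4}$$
*If $a=\infty$, then $D_n\to1$ in probability.*

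The next theorem shows exactly how much is gained by choosing the points deliberately.

**Theorem 2.** *Assume (A) and (3). If $a<\infty$, then $D_n^*\to\Phi(a)-\frac12$. If $a=\infty$, then $\liminf D_n^*\ge\frac12$.*

Without independence the scale and the exponent both change.

**Theorem 3.** *For each $k$ let $\mu$ have an arbitrary log-concave density, and let $\frac12k\,n^{-2/k}\to s\in[0,\infty)$. For $0<\epsilon<1$,*
$$\limsup\frac1n\log P\{D_n\ge\epsilon\}\le-\min_{0\le q\le1}\min\big\{K(e^{-s}q+\epsilon,\,q),\ K(1-q+\epsilon,\,1-e^{-s}q)\big\}.\tag{5}$$
*If each $\mu$ is uniform on an ellipsoid, the limit exists and equals the right side, and $D_n\to1-e^{-s}$ in probability.*

Section 3 contains the lemmas, Section 4 the proofs of the theorems, and Section 5 two applications. The main step is to approximate a product measure by a mixture of uniform measures on small ellipsoids and to apply a sharp volume inequality in each. A duality argument shows that the best mixtures match the lower bound given by the sets $\{\sum\phi(x_i)\le t\}$.

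Extensions of (1), such as that of Wu [21], keep the distribution and the class fixed. For the cube in fixed dimension, Schmidt [17] proved $D_n^*\ge c_kn^{-2/(k+1)}$, and Stute [20] showed that random points attain this order up to logarithms when $k\ge3$. Kur, Dagan and Rakhlin [14] treat log-concave distributions, also with constants depending on $k$.

In growing dimension, the convex hull of the whole sample is studied in [7], [16] and [3]. Bonnet, Kabluchko and Turchi [3] show that in the ball its expected relative volume tends to $e^{-s}$. The lower bound $1-e^{-s}$ in Theorem 3 is therefore essentially theirs. Naszódi, Nazarov and Ryabogin [15] approximate every convex body within a factor $1-\delta$ using $e^{O(k)}\delta^{-(k-1)/2}$ vertices. Such estimates bear on the order of $n^{2/k}$. They cannot give the limits above, since multiplying $n$ by $c^k$ divides $a$ by $c^2$. I know of no earlier determination of these limits for $0<a<\infty$, or of the exponent (5).

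## 3. Preliminaries

Half-spaces are closed, and $|L|$ is the volume of a set $L$. For convex $C$ put
$$C_\tau=\{x\in C:\ \mu(C\cap H)>\tau\text{ for every half-space }H\ni x\}.$$
This convex set is a weighted form of the floating body of [1].

Let $\nu$ be carried by $n$ points. For each of these points in $C\setminus C_\tau$, delete from $C$ a half-space $H$ that contains it and has $\mu(C\cap H)\le\tau$. The remainder is convex, and its $\mu$-measure is approached by that of its compact convex subsets. Hence
$$D(\nu)\ge\mu(C)-\nu(C_\tau)-n\tau.\tag{6}$$
The device of deleting caps goes back to [17].

The function $K$ is lower semicontinuous, and it is continuous on $\{x\le1,\ q>0\}$. We set $K(x,q)=K(x,1)$ for $q>1$. If $n\to\infty$, $x<1$, and the sets $B$ satisfy $\liminf\mu(B)\ge q>0$, then the usual binomial estimate gives
$$\liminf\frac1n\log P\{\mu_n(B)\ge x+o(1)\}\ge-K(x,q).\tag{7}$$

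Call a sequence $\tau=\tau(k)$ *coarse* if $k^{-k}\le\tau\le\frac12$ for large $k$ and $\liminf(n\tau)^{1/k}>1$.

**Lemma 1.** *If $\tau$ is coarse, there is a class $\mathcal P$ of polyhedra, of Vapnik–Chervonenkis (VC) dimension $o(n)$, with the following property. For each closed convex $C$ there are $P,Q\in\mathcal P$ such that*
$$C_\tau\subset P\subset C\subset Q,\qquad Q_\tau\subset C.$$

**Proof.** Let $N=\lceil ck\tau^{-1}\log(k/\tau)\rceil$, with $c$ a large absolute constant. Let $\mathcal P$ consist of the convex hulls of at most $N$ points and the intersections of at most $N$ half-spaces. These two classes have VC dimension at most $8k^2N\log_2N$ by [13], and $O(kN\log N)$ by [2]. Both bounds are $k^{O(1)}/\tau=o(n)$.

If $\mu(C)\le\tau$, take $P$ empty. Otherwise apply the $\varepsilon$-net theorem [10], [2] to $\mu$ conditioned on $C$. It gives at most $N$ points of $C$ meeting every half-space with $\mu(C\cap H)>\tau$. By separation, their convex hull $P$ contains $C_\tau$.

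To construct $Q$, begin with $Q=R^k$. Whenever there is an $x\in Q_\tau\setminus C$, choose a half-space that contains $x$ and misses $C$, and delete its interior from $Q$. Each step removes mass greater than $\tau$, so the process ends within $1/\tau$ steps. ∎

**Lemma 2.** *Let $\mathcal B$ consist of the sets of $\mathcal P$ and their complements. For any sequence of sampling distributions $\mu$,*
$$\limsup\frac1n\log P\{\exists B\in\mathcal B:\ \mu(B)\le q,\ \mu_n(B)\ge x\}\le-K(x,q).$$

**Proof.** We use a long auxiliary sample, as in Devroye [5]. Fix $m\ge2$ and extend the sample to size $mn$. Given the first $n$ points and a set $B$ as above, Chebyshev's inequality shows that $\mu_{mn}(B)\le q+2/m$ with probability at least $\frac12$ for large $n$.

Given the unordered extended sample, its first $n$ points are drawn without replacement. By Sauer's lemma, $\mathcal B$ has $e^{o(n)}$ traces on it. The binomial Chernoff bound remains valid without replacement [11, Theorem 4]. The probability in question is thus at most $2\exp\{o(n)-nK(x,q+2/m)\}$. Let $m\to\infty$. ∎

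**Lemma 3.** *Let $\Psi:[0,1]\to[0,1]$ be continuous and nondecreasing. Suppose that for each $\delta>0$ there is a coarse $\tau$ such that $\mu(C)\le\Psi(\mu(C_\tau))+\delta$ for all large $k$ and all closed convex $C$. Then*
$$\limsup\frac1n\log P\{D_n\ge\epsilon\}\le-\min_p\min\{K(p+\epsilon,\Psi(p)),\ K(1-\Psi(p)+\epsilon,1-p)\}.$$

**Proof.** Let $1/\delta$ be an integer. If $D_n\ge\epsilon$, some $C$ has $|\mu_n(C)-\mu(C)|\ge\epsilon-\delta$. Take $P$ and $Q$ from Lemma 1.

If the deviation is positive, round $\mu(C)$ up to a multiple $p$ of $\delta$. The hypothesis, applied to $Q$, gives
$$\mu(Q)\le\Psi(p)+\delta,\qquad\mu_n(Q)\ge p+\epsilon-2\delta.$$
If it is negative, round $\mu(P)$ up to a multiple $p$ of $\delta$. Then $\mu(C)\le\Psi(p)+\delta$, so
$$\mu(P^c)\le1-p+\delta,\qquad\mu_n(P^c)\ge1-\Psi(p)+\epsilon-2\delta.$$
Apply Lemma 2 to these finitely many events. Then let $\delta\to0$, using compactness and lower semicontinuity. ∎

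We turn to geometry. For a convex body $L$ and $0<\theta<1$, let $M_\theta(L)$ be the set of barycenters of the measures $g\,dx$ with $0\le g\le1_L$ and $\int g=\theta|L|$. This compact convex subset of $L$ is the Ulam floating body of Huang, Slomka and Werner [12].

For the unit ball it is a ball of some radius $\lambda(\theta)$. This radius is the height of the centroid of the cap $\{x_1\ge t(\theta)\}$ of relative volume $\theta$. When $t=t(\theta)\ge0$, an inscribed cone and a circumscribed ball give
$$\frac{(1-t^2)^{(k+1)/2}}{4k}\le\theta\le(1-t^2)^{k/2}.\tag{8}$$
Since $t(\theta)\le\lambda(\theta)$, we also have, for every $\theta$,
$$\theta\ge\frac{(1-\lambda(\theta)^2)^{(k+1)/2}}{4k}.\tag{9}$$

**Lemma 4.** *(i) If a half-space $H$ meets $M_\theta(L)$, then $|H\cap L|\ge\theta|L|/e$. (ii) $|M_\theta(L)|\ge\lambda(\theta)^k|L|$.*

**Proof.** Part (i) is in [12]. The half-space contains the centroid of the parallel cap of volume $\theta|L|$. By Grünbaum's inequality [9], it contains at least the fraction $1/e$ of that cap.

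For (ii) we use shadow systems [19], as Campi and Gronchi [4] did for centroid bodies. Let $L_0$ be the Steiner symmetral of $L$ in direction $u$. Let $m(x)$ be the $u$-coordinate of the midpoint of the chord of $L$ on the line $x+Ru$. For $|t|\le1$ the map $x\mapsto x+tm(x)u$ preserves volume and carries $L_0$ onto a body $L_t$. Here $L_1=L$, and $L_{-1}$ is its mirror image.

The averages of $(x,m(x))$ under the measures defining $M_\theta(L_0)$ form a compact convex set $\widetilde M\subset R^{k+1}$, and
$$M_\theta(L_t)=\{y+tcu:\ (y,c)\in\widetilde M\}.$$
On each line parallel to $u$, the length of this set is a maximum of affine functions of $t$ minus a minimum of such functions. So $|M_\theta(L_t)|$ is convex in $t$, and $|M_\theta(L_0)|\le|M_\theta(L)|$.

Some sequence of successive symmetrals converges to a ball. We may pass to the limit because the support function of $M_\theta(L)$,
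$$u\mapsto\min_c\Big\{c+\frac1{\theta|L|}\int_L(\langle x,u\rangle-c)_+\,dx\Big\},$$
depends continuously on $L$. ∎

**Lemma 5.** *Let $0<\eta<\frac14$ and $k\ge k_0(\eta)$. Let $E$ be an ellipsoid, $E'$ its concentric copy scaled by $\sqrt{1-\eta}$, and $C$ a closed convex set. There is a convex set $M\subset C\cap E'$ with*
$$\frac{|M|}{|E'|}\ge\frac{|C\cap E|}{|E|}-2\eta,$$
*such that $|H\cap C\cap E|\ge\eta^{(k+1)/2}|E|/(12k)$ for every half-space $H$ meeting $M$.*

**Proof.** We may take $E$ to be the unit ball. Put $r=|C\cap E|/|E|$. If $r\le2\eta$, take $M$ empty. Otherwise choose $\theta$ with $\lambda(\theta)^2=1-\eta$.

For $t>0$, the density of $x_1$ has logarithmic derivative at most $-(k-1)t/(1-t^2)$ on $[t,1)$. Comparison with an exponential distribution shows that the cap with base height $t$ has centroid height $\lambda$ satisfying
$$0\le\lambda-t\le\frac{1-t^2}{(k-1)t}.$$
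Hence $t(\theta)\to\sqrt{1-\eta}$. By (8), for large $k$ we have $\theta/r<1$ and $t\ge\sqrt{1-2\eta}$ throughout $[\theta,\theta/r]$. Since $(\theta\lambda(\theta))'=t(\theta)$, on this interval
$$-k\frac{d\log\lambda}{d\log\theta}=k\,\frac{\lambda-t}{\lambda}\le\frac k{k-1}\cdot\frac{2\eta}{1-2\eta}\le5\eta.$$

Take $M=M_{\theta/r}(C\cap E)$, which lies in $M_\theta(E)=E'$. By Lemma 4(ii),
$$\frac{|M|}{|E'|}\ge r\Big(\frac{\lambda(\theta/r)}{\lambda(\theta)}\Big)^k\ge r^{1+5\eta}\ge r-2\eta.$$
The last assertion follows from Lemma 4(i) and (9). ∎

For the rest of this section we assume (A).

**Lemma 6.** *We can write $\xi=T+\ell U$, where $U$ is uniform on $(0,1)$ and independent of the random interval $J=(T,T+\ell)\subset\Omega$. Moreover $\ell\le1$, both $\log\ell$ and $\inf_J\log f$ are integrable, and each point of $\Omega$ lies in $J$ with positive probability.*

**Proof.** Let $(\xi,Y)$ be uniform under the graph of $f$, and let $\Theta$ be independent and uniform on $(0,1)$. Let $J$ be the component of $\{f>Y\}\setminus(\mathbb Z+\Theta)$ that contains $\xi$. Given $J$, the variable $\xi$ is uniform on $J$.

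If $\{f>y\}$ has $N(y)$ components, then
$$E\ell^{-1}\le\int_0^\infty\big(2N(y)+|\{f>y\}|\big)\,dy.$$
This is finite, since $\int2N(y)\,dy$ is at most the total variation of $f$. Also $\inf_Jf\ge Y$ and $E\log Y=-h-1$. The final assertion holds because $f$ is continuous and positive on $\Omega$. ∎

Call a polynomial *allowed* if it has the form $u^2(1-u)^2w(u)$ with $w>0$ on $[0,1]$. A *scheme* $v$ assigns measurably to each $J$ an allowed polynomial $v_J$, using only finitely many polynomials in all. A scheme will determine the axes of our ellipsoids. Put
$$\Gamma(v)=\exp E\log\big(\ell^2v_J(U)\big),\qquad g_v(x)=E\big[v_J''(U)\mid\xi=x\big].$$
Then $0<\Gamma(v)<\infty$, and $g_v$ is bounded with mean zero. Write $\|\cdot\|$ for the norm of $L^2(f)$.

**Lemma 7.** *We have $0<\alpha<\infty$ and $\alpha=\inf_v\|g_v\|/\Gamma(v)$.*

**Proof.** Denote the infimum by $\alpha^*$. A multiple of $x^2$ shows that $\alpha>0$.

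If $\psi$ is convex and integrable on $(0,1)$ and $v$ is allowed, then
$$\int_0^1v''\psi\,du=\int_{(0,1)}v\,d\psi'.\tag{10}$$
Indeed, this holds for affine functions and for the functions $(u-c)_+$ and $(c-u)_+$. Up to an affine function, $\psi$ is an integral against $d\psi'(c)$ of the former for $c\ge\frac12$ and the latter for $c<\frac12$. Fubini's theorem gives (10).

Let $\phi$ be as in (2), and apply (10) to $\psi_J(u)=\phi(T+\ell u)$. With Jensen's inequality this gives
$$\|g_v\|\ge E[g_v(\xi)\phi(\xi)]\ge E[\ell^2v_J(U)\phi''(\xi)]\ge\Gamma(v)\exp E\log\phi''(\xi).$$
In particular $\log\phi''(\xi)$ has an integrable positive part, and $\alpha\le\alpha^*<\infty$.

For the converse, the set $\{g_v:\Gamma(v)\ge1\}$ is convex. Write the element of least norm in its closure as $\alpha^*\phi$. Then $\phi(\xi)$ has mean zero and variance one, and every scheme satisfies
$$E\int_0^1v_J''\psi_J\,du=E[g_v(\xi)\phi(\xi)]\ge\alpha^*\Gamma(v).\tag{11}$$

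We first show that $\phi$ is convex. Take $v_J$ equal to a fixed polynomial on an arbitrary measurable set of intervals, and let it tend to zero elsewhere. By (11), for almost every $J$ we have $\int v''\psi_J\ge0$ for all allowed $v$ with rational coefficients. Approximation in $C^2$ extends this to all nonnegative $v\in C_c^\infty(0,1)$. So $\psi_J$ agrees almost everywhere with a convex function. By the last assertion of Lemma 6, $\phi$ has a convex version on $\Omega$.

Next we use the variational formula for relative entropy [6]. It says that a finite measure $m$ on $[0,1]$, whose absolutely continuous part has density $m'$, satisfies
$$\inf_{w\in C[0,1],\ w>0}\Big\{\int w\,dm-\int_0^1\log w\,du\Big\}=1+\int_0^1\log m'\,du.$$
Enumerate the allowed rational polynomials as $v_1,v_2,\dots$, and put
$$R_j(J)=\int_0^1v_j''\psi_J\,du-\int_0^1\log(\ell^2v_j)\,du.$$
By (10) and the formula, with $dm=u^2(1-u)^2d\psi_J'$,
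$$\inf_jR_j(J)=1+\int_0^1\log\phi''(T+\ell u)\,du.$$
Choosing the best of $v_1,\dots,v_N$ for each $J$ defines a scheme. So (11) gives
$$E\min_{j\le N}R_j\ge\inf_{\Gamma>0}(\alpha^*\Gamma-\log\Gamma)=1+\log\alpha^*.$$
Since $R_1$ is integrable, monotone convergence yields $E\log\phi''(\xi)\ge\log\alpha^*$. ∎

**Lemma 8.** *Assume (3), and let $a<b<\infty$ and $\delta>0$. There are a coarse $\tau$ and distributions $\mu^-,\mu^+$ with densities such that, for large $k$, all closed convex $C$ and all measurable $B$ satisfy*
$$\mu(C)\le\mu^-(C_\tau)+\delta,\qquad\mu^+(C)\le\mu(C_\tau)+\delta,\tag{12}$$
$$\mu^-(B)\le\Psi_b(\mu(B))+\delta,\qquad|\mu^+(B)-\mu^-(B)|\le2\Phi(b)-1+\delta.\tag{13}$$

**Proof.** By Lemma 7 we can choose a scheme with $\Gamma(v)=1$, and $0<\eta<\min(\delta,1)/4$, such that $g=g_v$ satisfies
$$b_1:=b(1-\eta)e^{-3\eta}\alpha/\|g\|>a.$$
Put
$$\sigma^2=\frac{2b(1-\eta)}{\eta\|g\|\sqrt k},\qquad\tau=\Big(\frac{b_1}{\Lambda\sqrt k}\Big)^{k/2}.$$
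By (3), $\tau$ is coarse.

The function $\zeta_J=\sqrt{v_J}$ is smooth on $[0,1]$ and vanishes at both ends. Given $J$, let $Z$ have density $q=1-\frac12\sigma^2v_J''$ on $(0,1)$. Let $G$ be an independent standard normal variable. For $t\in\{1-\eta,\,1,\,(1-\eta)^{-1}\}$ set
$$W^t=T+\ell\big(Z+\sqrt t\,\sigma\zeta_J(Z)G\big).$$
Let $\nu_t$ be the law of a vector of $k$ independent copies of $W^t$. We take $\mu^-=\nu_{1-\eta}$ and $\mu^+=\nu_{1/(1-\eta)}$.

*Proof of (13).* For small $|y|$, the map $z\mapsto z+y\zeta_J(z)$ is a diffeomorphism of $[0,1]$. It carries $q$ to a density, smooth in $y$, equal to
$$q-y(\zeta_Jq)'+\tfrac12y^2(v_Jq)''+O(|y|^3).$$
The coefficients are found by integrating against test functions. The error is uniform because only finitely many $v_J$ occur.

Condition on $|G|\le\log k$, an event whose complement has probability smaller than every power of $1/k$. Average first over $G$ and then over $J$. The density of $W^t$ becomes
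$$f\cdot\big(1+\tfrac12(t-1)\sigma^2g+O(k^{-3/4})\big).$$
The remainder has mean zero under $f$, so its sum over $k$ coordinates tends to zero in $\mu$-probability.

Thus, after a change of $o(1)$ in total variation,
$$\log\frac{d\nu_t}{d\mu}=c_t\Sigma-\tfrac12c_t^2+o_P(1),\qquad\Sigma=\frac{\sum_ig(x_i)}{\|g\|\sqrt k},$$
where the three values of $c_t$ are $-b(1-\eta)$, $0$ and $b$. Under $\mu$, the variable $\Sigma$ is asymptotically standard normal. Both the likelihood ratio and $\exp(c_t\Sigma-c_t^2/2)$ are bounded in $L^2(\mu)$, so their difference tends to zero in $L^1(\mu)$.

It follows that $\nu_1-\mu\to0$ in total variation. The Neyman–Pearson lemma gives the first part of (13). Finally,
$$\sup_B|\mu^+(B)-\mu^-(B)|\to2\Phi(b-b\eta/2)-1,$$
which gives the second part.

*Proof of (12).* A standard normal vector in $R^k$ is a uniform point of the unit ball multiplied by an independent radius $r$ with $r^2\sim\chi^2_{k+2}$. Given $r$ and all $(J_i,Z_i)$, the vector with law $\nu_t$ is therefore uniform on an ellipsoid $E_t$. Its center is $z=(T_i+\ell_iZ_i)_i$, and its semi-axes are $\sqrt t\,\sigma r\ell_i\zeta_{J_i}(Z_i)$.

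The law of $(J,Z)$ has density $1+O(\sigma^2)$ with respect to that of $(J,U)$. So the weak law of large numbers applies to each fixed integrable function of $(J,Z)$. Since $\Gamma(v)=1$, Stirling's formula gives
$$|E_t|^{2/k}=(1+o_P(1))\,2\pi e\,t\sigma^2.\tag{14}$$

Let $\Pi=\prod_iJ_i$. We bound the density of $\mu$ from below on $E_t\cap\Pi$. Put
$$m_N(x,J)=\inf_{y\in J}\{\log f(y)+N(y-x)^2\}.$$
For $x\in J$ this is at least $\inf_J\log f$, and it increases to $\log f(x)$ as $N\to\infty$. By Lemma 6 we may fix $N$ with $Em_N(\xi,J)>-h-\eta$.

On $E_t$ we have $\sum_i(y_i-z_i)^2=O_P(\sqrt k)$ uniformly. So with probability tending to one,
$$\sum_i\log f(y_i)\ge\sum_im_N(z_i,J_i)-N\sum_i(y_i-z_i)^2\ge-k(h+\eta)\quad\text{on }E_t\cap\Pi.\tag{15}$$

For $t=1$ and $t=(1-\eta)^{-1}$, apply Lemma 5 to $E_t$ and $C\cap\overline\Pi$. By (14) and (15), every half-space $H$ meeting the resulting set $M$ satisfies
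$$\mu(C\cap H)^{2/k}\ge(1-o(1))\,2\pi e\,\eta\sigma^2e^{-2h-2\eta}=(1-o(1))\,e^\eta\tau^{2/k}.$$
Hence $M\subset C_\tau$ on an event that does not depend on $C$ and has probability tending to one.

The vector with law $\nu_t$ lies in $\Pi$ whenever all $|G_i|\le\log k$. Taking expectations in Lemma 5 therefore gives
$$\nu_{t(1-\eta)}(C_\tau)\ge\nu_t(C)-2\eta-o(1),$$
uniformly in $C$. Replacing $\nu_1$ by $\mu$ proves (12). ∎

**Lemma 9.** *Assume (3), and let $0<b<a\le\infty$. There are $\tau=o(1/n)$ and convex sets $C(t)$ such that, for each real $t$,*

*(i) $\mu(C(t))\to\Phi(t)$ and $\mu(C(t)_\tau)\le\Phi(t-b)+o(1)$;*

*(ii) the convex hull of any set of at most $n$ points of $C(t)_\tau$ has measure at most $\Phi(t-2b)+o(1)$, uniformly in the points.*

**Proof.** Take a nearly optimal function in (2), add a small multiple of $x^2$, and normalize. This gives $\phi$, with mean zero and variance one, and constants $c,\delta>0$, such that $\phi-cx^2$ is convex and
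$$b_2:=b\,e^{4\delta}\alpha\exp\{-E\log\phi''(\xi)\}<a.$$
Put $\tau=(b_2/(\Lambda\sqrt k))^{k/2}$. By (3), $\tau=o(1/n)$.

Let $\phi'$ be the right derivative, and define
$$B_\phi(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x),\qquad d(x,y)=\min\{B_\phi(x,y),B_\phi(y,x)\}.$$
Then $d(x,y)\ge c(x-y)^2$. For points of $\Omega^k$ put
$$\Delta(x,y)=\sum_id(x_i,y_i),\qquad V(x)=\{y:\Delta(x,y)\le b\sqrt k\}.$$

We first estimate $\mu(V(x))$. Let $\beta=\sqrt k/(2b)$ and
$$L_k(x)=\sqrt\beta\int_\Omega e^{-\beta d(x,y)}f(y)\,dy.$$
These functions are bounded by $\sqrt{\pi/c}\,\sup f$. At each point $y$ where $\phi'$ is differentiable,
$$\beta\,d\big(y+z/\sqrt\beta,\ y+z'/\sqrt\beta\big)\to\tfrac12\phi''(y)(z-z')^2$$
locally uniformly in $(z,z')$. Dominated convergence gives
$$L_k(y+z/\sqrt\beta)\to L(y):=f(y)\sqrt{2\pi/\phi''(y)}$$
locally uniformly in $z$. Consequently the uniformly bounded functions
$$\widetilde L_k(y)=\sup_{x\in\Omega}L_k(x)e^{-\delta\beta d(x,y)}$$
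converge to $L$ almost everywhere.

Apply monotone convergence to $\sup_{j\ge m}\log\widetilde L_j$, and then the law of large numbers with $m$ fixed and large. This shows that
$$\mathcal G=\Big\{y\in\Omega^k:\ \sum_i\log\widetilde L_k(y_i)\le k\big(E\log L(\xi)+\delta\big)\Big\}$$
has measure tending to one.

Call $x\in\Omega^k$ *regular* if $\Delta(x,y)\le2b\sqrt k$ for some $y\in\mathcal G$. All points of $\mathcal G$ are regular. For regular $x$, Markov's inequality gives
$$\mu(V(x))\le e^{k/2}\beta^{-k/2}\prod_iL_k(x_i)\le(e/\beta)^{k/2}e^{k(E\log L(\xi)+2\delta)}=\tau.\tag{16}$$

Now put $S(x)=k^{-1/2}\sum_i\phi(x_i)$ and $C(t)=\{x\in\Omega^k:S(x)\le t\}$. Let $H_x$ be a half-space containing $x$ on which $\sum_i\phi'(x_i)(y_i-x_i)\ge0$. Then
$$\Delta(x,y)\le\sqrt k\,\big(S(y)-S(x)\big)\qquad\text{for }y\in H_x\cap\Omega^k.\tag{17}$$
If $x$ is regular and $S(x)\ge t-b$, then $C(t)\cap H_x\subset V(x)$, so $x\notin C(t)_\tau$. Together with the central limit theorem, this proves (i).

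For (ii), let $y\in\mathcal G$ lie in the hull and have $S(y)\ge t-2b$. One of the given points, say $x$, lies in $H_y$. By (17), $\Delta(x,y)\le2b\sqrt k$, so $x$ is regular. As $x\in C(t)_\tau$, the preceding paragraph gives $S(x)<t-b$. A second use of (17) now gives $y\in V(x)$. By (16), all such $y$ together have measure at most $n\tau\to0$. ∎

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Let $a<\infty$. For $b>a$, Lemma 8 gives
$$\mu(C)\le\Psi_b(\mu(C_\tau))+2\delta.$$
Since $\Psi_b\le\Psi_a+b-a$, Lemma 3 applies with $\Psi=\Psi_a$. The substitution $p\mapsto1-\Psi_a(p)$ interchanges the two terms in its conclusion. This proves the upper bound in (4).

The minimum in (4) is positive when $\epsilon$ exceeds
$$\max_p\{\Psi_a(p)-p\}=2\Phi(a/2)-1.$$
Hence $D_n\le2\Phi(a/2)-1+o_P(1)$.

If $a=0$, the lower bound in (4) follows by applying (7) to single half-spaces. Otherwise let $0<b<a$, and let $B$ be the complement of $C(t)_\tau$. By (6) and Lemma 9(i),
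$$D_n\ge\mu_n(B)-\Phi(-t)-o(1),\qquad\liminf\mu(B)\ge\Phi(b-t).\tag{18}$$
Put $p=\Phi(-t)$. For $0<p<1-\epsilon$, (7) gives
$$\liminf\frac1n\log P\{D_n\ge\epsilon\}\ge-K(p+\epsilon,\Psi_b(p)).$$
Let $b\uparrow a$ and optimize over $p$. The value $p=1-\epsilon$ is covered by continuity, and the other excluded values have $K=\infty$. This proves (4).

Taking $t=b/2$ in (18) gives $D_n\ge2\Phi(b/2)-1-o_P(1)$, which completes the case $a<\infty$. If $a=\infty$, then (18) gives $\liminf ED_n\ge2\Phi(b/2)-1$ for every $b$. So $D_n\to1$ in probability. ∎

**Proof of Theorem 2.** For the lower bound we may assume $a>0$. Let $0<b<a$, and let $\nu$ be carried by $n$ points. Take $C=C(b)$ in Lemma 9. Inequality (6), and part (ii) applied to the points lying in $C_\tau$, give
$$D(\nu)\ge\Phi(b)-\nu(C_\tau)-o(1),\qquad D(\nu)\ge\nu(C_\tau)-\Phi(-b)-o(1).$$
Adding these yields $D(\nu)\ge\Phi(b)-\frac12-o(1)$, uniformly in $\nu$. Let $b\uparrow a$.

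For the upper bound, let $b>a$, and put $\gamma=\Phi(b)-\frac12$ and $\nu=\frac12(\mu^++\mu^-)$. By (13), $\nu$ differs from each of $\mu^\pm$ by at most $\gamma+\delta$ on every measurable set.

Draw $n$ points from $\nu$. Lemma 2, applied to a finite grid of values of $q$, shows that for large $k$ some realization has sample measure $\nu_n$ with $|\nu_n-\nu|\le\delta$ on $\mathcal P$. By Lemma 1 and (12), every closed convex $C$ then satisfies
$$\nu_n(C)\ge\nu(P)-\delta\ge\mu^-(C_\tau)-\gamma-2\delta\ge\mu(C)-\gamma-3\delta,$$
$$\nu_n(C)\le\nu(Q)+\delta\le\mu^+(Q)+\gamma+2\delta\le\mu(Q_\tau)+\gamma+3\delta\le\mu(C)+\gamma+3\delta.$$
Let $\delta\to0$ and $b\downarrow a$. ∎

**Proof of Theorem 3.** Let $F$ be the upper semicontinuous density of $\mu$, with maximum $F_0$ at $x_0$. Put $L_y=\{F\ge y\}$. Fix $s'>s$, choose $\theta$ with $\lambda(\theta)^k=e^{-s'}$, and set
$$\tau=\frac{(1-e^{-2s'/k})^{(k+1)/2}}{12k^3}.$$
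Then $\tau^{2/k}\sim2s'/k$, so $\tau$ is coarse. By (9), $\tau\le\theta/(3k^2)$.

Consider the formula $\mu(C)=\int_0^{F_0}|C\cap L_y|\,dy$. If $y|C\cap L_y|\ge k^{-2}$, then Lemma 4(i) gives $M_\theta(C\cap L_y)\subset C_\tau\cap L_y$. Lemma 4(ii) then gives
$$|C\cap L_y|\le e^{s'}|C_\tau\cap L_y|.$$
The remaining levels in $[e^{-2k}F_0,F_0]$ contribute at most $2/k$ to the integral. By log-concavity, the levels below $e^{-2k}F_0$ contribute at most
$$\int\min(F,e^{-2k}F_0)\le e^{-k}\int\sqrt{F_0F}\le e^{-k}\int F\Big(\frac{x+x_0}2\Big)dx=(2/e)^k.$$
Thus $\mu(C)\le e^{s'}\mu(C_\tau)+o(1)$, uniformly in $C$.

Since $s'>s$ is arbitrary, Lemma 3 applies with $\Psi(p)=\min(1,e^sp)$. Values $p>e^{-s}$ do not lower the minimum there, and we obtain (5).

By affine invariance, it remains to treat the uniform distribution on the unit ball. Take $0<s'<s$, or $s'=0$ if $s=0$. Put $\lambda=e^{-s'/k}$ and $\tau=(1-\lambda^2)^{k/2}$, so that $\tau=o(1/n)$. Let $C$ be the concentric ball of measure $q$. By (8), $C_\tau\subset\lambda C$.

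We bound the hull of the sample points in $C$ by a variant of the argument of Elekes [8]. If $y$ is in this hull but not in $\lambda C$, some sample point $x\in C$ has $\langle x,y\rangle\ge|y|^2$. Hence
$$|x-y|^2\le|x|^2-|y|^2\le1-\lambda^2.$$
The hull therefore has measure at most $e^{-s'}q+n\tau$. Together with (6), this gives
$$D_n\ge\max\{\mu_n(C)-e^{-s'}q,\ \ q-\mu_n(\lambda C)\}-o(1).$$

Apply (7) to $C$ and to the complement of $\lambda C$, let $s'\uparrow s$, and optimize over $q$. Cases where the first argument of $K$ equals $1$ follow by continuity. This gives the lower bound matching (5).

Taking $q=1$ gives $D_n\ge1-e^{-s}-o_P(1)$. The reverse inequality follows from (5), whose right side is negative for $\epsilon>1-e^{-s}$. ∎

## 5. Some Applications

**Theorem 4.** *Assume (A) and fix $0<\epsilon<1$. Relation (1) remains true as $k\to\infty$ if and only if $n^{2/k}/\sqrt k\to\infty$.*

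**Proof.** Sufficiency is Theorem 1 with $a=0$. If the condition fails, (3) holds along a subsequence with $a>0$. For $a=\infty$ the exponent is zero.

For finite $a$, the minimum in (1) is attained at some $p\in(0,1-\epsilon]$. There $\Psi_a(p)>p$, so
$$K(p+\epsilon,\Psi_a(p))<K(p+\epsilon,p).$$
The limit (4) is thus strictly larger than $\log\rho^*(\epsilon)$. ∎

**Theorem 5.** *Assume (A). Let $n_1$ be the least $n$ with $P\{D_n\le\epsilon\}\ge\frac12$, and let $n_2$ be the least $n$ with $D_n^*\le\epsilon$. As $k\to\infty$ with $\epsilon$ fixed,*
$$n_1=\left(\frac{(\Lambda+o(1))\sqrt k}{2\Phi^{-1}\big(\frac{1+\epsilon}2\big)}\right)^{k/2}\quad(0<\epsilon<1),\qquad n_2=\left(\frac{(\Lambda+o(1))\sqrt k}{\Phi^{-1}\big(\frac12+\epsilon\big)}\right)^{k/2}\quad(0<\epsilon<\tfrac12).$$
*For the normal distribution $\Lambda=1/\sqrt2$. For the uniform distribution on the cube, $1.23<\Lambda<1.43$.*

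**Proof.** Each denominator is the value of $a$ at which the limit in Theorem 1 or 2 equals $\epsilon$. A smaller $a$ suffices for large $k$. A larger one, including $a=\infty$, fails along every subsequence. This proves the two formulas.

For the standard normal density, the argument for (10) gives
$$E\phi''(\xi)\le E[(\xi^2-1)\phi(\xi)]\le\sqrt2.$$
By Jensen's inequality $\alpha\le\sqrt2$, and $\phi=x^2/\sqrt2$ attains this value. Also $e^{2h}=2\pi e$.

For the uniform density $h=0$. A multiple of $-\log(x(1-x))$ in (2), and the polynomial $u^2(1-u)^2$ in (10), give respectively
$$\frac{e^{2+\pi/2}}{\sqrt{4-\pi^2/3}}\le\alpha\le\frac{2e^4}{\sqrt5}.$$
Division by $4\pi e$ gives the stated bounds. ∎

Since $\Phi^{-1}$ is strictly convex on $[\frac12,1)$, the ratio $n_1/n_2$ grows exponentially in $k$ for each $0<\epsilon<\frac12$. Its exponential rate is the same for every density satisfying (A).
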